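\documentclass{amsart}

\usepackage{amsmath,amssymb,amsthm,geometry}
\usepackage{natbib}

\theoremstyle{plain}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathrm{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\title[Exact matching priors]{Exact matching priors for the $\alpha$-Brownian bridge and other one-parameter models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
\noindent
A prior is exactly matching at a given level if its posterior quantile is a confidence bound with precisely that coverage probability. We prove that the $\alpha$-Brownian bridge with $\alpha\geq 1/2$ has such a prior for every level and every observation time. In particular, the posterior median can be made exactly median-unbiased. No symmetry is involved, and the result is general: exact matching priors exist for samples of any size from monotone likelihood ratio families, and for all sufficiently large samples from any regular one-parameter model on a compact interval. They give all one-sided testing problems the same Bayes risk, which forces them to converge to the Jeffreys prior.
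\\[1.5mm] {\bf Keywords:} $\alpha$-Brownian bridge, confidence bound, Jeffreys prior, median-unbiased estimation, probability matching prior, unit root.
\end{abstract}

\maketitle

\section{Introduction}

Given $\alpha\geq0$ and a standard Brownian motion $W$, the $\alpha$-Brownian bridge is the process $X$ defined by
\[ dX_t=dW_t-\frac{\alpha}{1-t}X_t\,dt,\qquad X_0=0,\qquad t\in[0,1). \]
The pull towards $0$ grows with $\alpha$, and $\alpha=1$ gives the ordinary Brownian bridge. We observe $X$ up to a time $T<1$ and ask whether Bayesian inference about $\alpha$ can have exact long-run properties. More precisely, given $\gamma\in(0,1)$, we look for a prior whose posterior $\gamma$-quantile $q$ satisfies $P_\alpha(\alpha<q)=\gamma$ identically in $\alpha$.

The process goes back to \citet{brennan90}. Its maximum likelihood estimator (MLE) was analysed by \citet{barczy10,barczy11}, and tests of simple hypotheses by \citet{gorgens14}. \citet{gt14} showed that the MLE has a large bias. They also found by simulation that posterior means and medians under standard priors often miss the case $\alpha<1$. They asked for a Bayesian remedy, doubted that the usual credible sets would be reliable, and left interval estimation and tests of composite hypotheses open. By Remark~\ref{R:OU} below, these are also questions about the limit experiment of an autoregression near the unit root, where the disagreement between Bayesian and frequentist answers has been much debated \citep{sims91,phillips91}. Confidence sets can be obtained there by inverting tests \citep{stock91,andrews93}, but they have no posterior interpretation.

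Exact agreement of the two approaches is usually associated with symmetry. For a real observation, \citet{lindley58} showed that it occurs at all levels simultaneously only in transformed location models. For $n$ observations from a regular model, \citet{welch63} showed that the Jeffreys prior gives a coverage error of order $n^{-1}$, and in general no fixed smooth prior does better; see \citet{datta04}. From higher-order expansions, \citet{fraser11} concluded that a matching prior in a curved model would have to depend on the data or on the level. Priors depending on the level were obtained by a fixed point argument by \citet{muller16} for finite parameter spaces, and by \citet{duanmu23} for compact ones. These are the results closest to ours. They give coverage \emph{at least} equal to the nominal level, in the compact case for specially perturbed credible regions, and \citet{duanmu23} point out that posterior quantiles violate their continuity condition. For an upper bound on a compact interval, an inequality is trivially achieved by putting all prior mass at the right end. We obtain equality at every interior parameter value, for the unmodified posterior quantile, and also on non-compact parameter spaces.

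In Section~\ref{general} we show that exact matching priors exist in monotone models and, for large samples, in all regular models, and that they converge to the Jeffreys prior. Thus the error in the theorem of Welch and Peers can be removed altogether by an asymptotically negligible change of the prior. Section~\ref{bridge} treats the $\alpha$-Brownian bridge. The resulting confidence bounds are exact for $\alpha>1/2$ and conservative for $\alpha\leq1/2$. Section~\ref{discussion} lists what remains open, and all proofs are collected in an appendix.

\begin{remark}\label{R:OU}
Put $L=-\ln(1-T)$ and $\theta=(\alpha-1/2)L$. With $s=-\ln(1-t)/L$, the process $Y_s=X_t/\sqrt{L(1-t)}$ solves $dY_s=-\theta Y_s\,ds+dB_s$ on $[0,1]$, where $B$ is a Brownian motion. The likelihood relative to $\theta=0$ is
\begin{equation}\label{E:lik}
f_\theta=\exp\Big(\frac{\theta}{2}(1-Z)-\frac{\theta^2}{2}I\Big),
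\end{equation}
where
\[ Z=Y_1^2=\frac{X_T^2}{L(1-T)},\qquad I=\int_0^1Y_s^2\,ds=\frac1{L^2}\int_0^T\frac{X_t^2}{(1-t)^2}\,dt. \]
In terms of $\theta$ the model does not depend on $T$, so a single prior for $\theta$ serves all observation times.
\end{remark}

\section{Exact matching priors}\label{general}

\subsection{Matching and constant Bayes risk}

Throughout, $\gamma\in(0,1)$, $\eta=\gamma(1-\gamma)/2$ and $z=\Phi^{-1}(\gamma)$, where $\Phi$ and $\phi$ are the standard normal distribution function and density. A \emph{model} is a family $(P_\theta)$, indexed by an interval $\Theta$ with non-empty interior $\Theta^\circ$, which has jointly measurable densities $f_\theta>0$ with respect to a $\sigma$-finite measure $\mu$ and is continuous in the total variation distance $\|P-Q\|=\sup_A|P(A)-Q(A)|$. The \emph{diameter} of a set of parameters refers to this distance.

A \emph{prior} is a non-zero measure $\pi$, finite on compact subsets of $\Theta$, for which $m=\int f_\theta\,\pi(d\theta)$ is finite almost everywhere. We write $\Pi(\cdot\,|x)$ for the posterior, and $m_F$, $m_{\leq t}$ and $m_{>t}$ for the same integral taken over $F$, $\{\theta\leq t\}$ and $\{\theta>t\}$. A \emph{posterior $\gamma$-quantile} is a statistic $q$ with
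\[ \Pi(\theta<q\,|x)\leq\gamma\leq\Pi(\theta\leq q\,|x) \]
for almost all $x$. If several values qualify, $q$ may be drawn at random among them. This is needed for discrete data, but will not occur for the $\alpha$-Brownian bridge. We call $\pi$ \emph{matching at level $\gamma$} if it has a posterior $\gamma$-quantile with
\begin{equation}\label{E:match}
P_\theta(\theta<q)=\gamma\qquad\text{for all }\theta\in\Theta^\circ.
\end{equation}
Such a $q$ has no atoms in $\Theta^\circ$; see \eqref{E:kappa}. Hence also $P_\theta(\theta\leq q)=\gamma$, and $\Pi(\theta\leq q\,|x)=\gamma$ almost surely on $\{q\in\Theta^\circ\}$.

Consider testing $\theta\leq t$ against $\theta>t$, with losses $1-\gamma$ and $\gamma$ for errors of the first and second kind. The Bayes risk is
\[ R_\pi(t)=\int\min\big((1-\gamma)m_{\leq t},\,\gamma m_{>t}\big)\,d\mu. \]
All our estimates on matching priors come from the following identity.

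\begin{prop}\label{P:risk}
If $\pi$ is matching at level $\gamma$, then $R_\pi$ is constant on $\Theta^\circ$.
\end{prop}

For a smooth prior density $p$ and large Fisher information $i$, one expects $R_\pi(t)\approx\phi(z)p(t)/\sqrt{i(t)}$. Proposition~\ref{P:risk} can therefore be read as a finite-sample form of Jeffreys' rule.

\subsection{Monotone models}

We call a model \emph{monotone} if the sample space has a partial order such that, for $\theta<\theta'$, the ratio $f_{\theta'}/f_\theta$ is non-decreasing and $P_\theta(A)\leq P_{\theta'}(A)$ for all measurable increasing sets $A$. No real-valued sufficient statistic is required. For non-compact $\Theta$ we also need distant parameters to be easy to separate:
\begin{itemize}
\item[(S)] $\Theta$ is a finite or infinite union of consecutive non-degenerate intervals $J_k=[\theta_k,\theta_{k+1}]$, called \emph{cells}, each of diameter at most $\eta$. There is a constant $K$ such that, for all probability measures $\nu$ on $J_k$ and $\nu'$ on $J_l$,
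\[ \int\min\Big(\int f_\theta\,\nu(d\theta),\int f_\theta\,\nu'(d\theta)\Big)d\mu\leq Ke^{-|k-l|/K}. \]
\end{itemize}
Condition (S) always holds when $\Theta$ is compact.

\begin{prop}\label{P:mono}
\begin{enumerate}
\item[(i)] Every monotone model satisfying \textup{(S)} has a matching prior at level $\gamma$.
\item[(ii)] Let $(P_\theta)$ be a model for a real observation with monotone likelihood ratio. Suppose that $\|P_{\theta'}-P_\theta\|\to1$, for each $\theta$, as $\theta'$ tends to an endpoint not belonging to $\Theta$. Then, for every $n\geq1$ and every $\gamma$, the model of $n$ independent observations has a matching prior at level $\gamma$.
\end{enumerate}
\end{prop}

Part (ii) covers the shape of a gamma distribution, the non-centrality of a $t$ or $\chi^2$ distribution, and a normal mean restricted to a half-line. The last of these is one of the examples in which \citet{fraser11} shows that the flat prior fails badly. For $n=1$ the exact bound is known in advance, and the result is akin to the fact that monotone procedures in certain problems with finitely many actions are Bayes \citep{karlin57}. In general, the bound and the prior have to be found together.

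\subsection{Regular models}

For large samples, monotonicity can be dropped. We call a model on an open interval \emph{regular} if it is identifiable, $\theta\mapsto\sqrt{f_\theta}$ is continuously differentiable in $L^2(\mu)$, and the Fisher information $i(\theta)$ is positive.

\begin{prop}\label{P:reg}
Consider $n$ independent observations from a regular model, with the parameter restricted to a compact interval $[a,b]$. Fix $\gamma$.
\begin{enumerate}
\item[(i)] For all sufficiently large $n$ there is a matching prior at level $\gamma$.
\item[(ii)] Let $\pi_n$ be any such priors, scaled to have mass one, and let $q_n$ be their quantiles in \eqref{E:match}. Then $\pi_n$ converges weakly to the Jeffreys prior on $[a,b]$. Moreover, for $a<\theta<b$, the law of $\sqrt{n\,i(\theta)}\,(q_n-\theta)$ under $\theta$ converges to $N(z,1)$.
\end{enumerate}
\end{prop}

The limit law is that of an efficient confidence bound, so exactness costs nothing to first order.

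\section{Exact Bayesian inference for the $\alpha$-Brownian bridge}\label{bridge}

\subsection{The prior}

We take $[1/2,\infty)$ as the parameter space of the prior. Its left endpoint corresponds to the unit root.

\begin{prop}\label{P:bridge}
For every $T\in(0,1)$ and $\gamma\in(0,1)$ there is a matching prior for $\alpha$ on $[1/2,\infty)$ at level $\gamma$. Every such prior has the following properties.
\begin{enumerate}
\item[(i)] It is improper, its support is $[1/2,\infty)$, and it has exactly one atom, located at $1/2$. The posterior $\gamma$-quantile $q_\gamma$ is unique, and
\[ P_\alpha(q_\gamma>\alpha)=\gamma\qquad\text{for all }\alpha\geq1/2. \]
\item[(ii)] For $\alpha_0\geq1/2$, the test that rejects $H_0:\alpha\leq\alpha_0$ when $q_\gamma>\alpha_0$ has size $\gamma$ and is admissible. Its power is non-decreasing on $[0,\infty)$ and strictly increasing on $[1/2,\infty)$.
\item[(iii)] It is not matching at all levels simultaneously.
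\end{enumerate}
\end{prop}

Both the point mass at the unit root and the dependence on the level are thus unavoidable. As $T\to1$, the Jeffreys density on $(1/2,\infty)$ becomes proportional to $(2\alpha-1)^{-1/2}$. The matching priors have the same limit.

\begin{prop}\label{P:limit}
Fix a matching prior for $\theta\geq0$ at level $\gamma$, and let $\pi_T$ be the corresponding prior for $\alpha$. For $\alpha,\alpha'>1/2$, as $T\to1$,
\[ \frac{\pi_T([1/2,\alpha])}{\pi_T([1/2,\alpha'])}\to\sqrt{\frac{2\alpha-1}{2\alpha'-1}},\qquad\text{and}\qquad\sqrt{\frac{L}{2\alpha-1}}\,(q_\gamma-\alpha)\to_d N(z,1)\quad\text{under }P_\alpha. \]
\end{prop}

\subsection{Estimators, intervals and tests}

For $\gamma=1/2$ we get a Bayesian bias-correction. The posterior median $q_{1/2}$ is exactly median-unbiased for every $\alpha\geq1/2$ and every $T$, and for $\alpha>1/2$ it has the asymptotic variance $(2\alpha-1)/L$ of the MLE. By Proposition~\ref{P:bridge}(ii), it falls on the correct side of $1$ with probability greater than $1/2$ for every $\alpha\geq0$ other than $1$.

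For an interval estimate, let $0<\varepsilon<1/2$. Put $\ell=q_\varepsilon$ if $q_\varepsilon>1/2$ and $\ell=0$ otherwise, and report
\[ \{\alpha:\ \ell\leq\alpha\leq q_{1-\varepsilon}\}. \]
If $\alpha>1/2$, each of the two inequalities fails with probability exactly $\varepsilon$. If $\alpha\leq1/2$, the second never fails, and the first fails with probability $P_\alpha(q_\varepsilon>1/2)\leq\varepsilon$. The coverage is therefore at least $1-2\varepsilon$ for all $\alpha\geq0$ and all $T$. The interval gives two-sided tests of $\alpha=\alpha_0$, and for $\alpha_0>1/2$ the rule $q_{1-\varepsilon}\leq\alpha_0$ is an admissible test of $H_0:\alpha\geq\alpha_0$ with size $\varepsilon$.

\section{Discussion}\label{discussion}

Agreement between posterior quantiles and confidence bounds at all levels is exceptional. At a single prescribed level, we have seen that it can be achieved in wide classes of one-parameter models, and that asymptotically it singles out the Jeffreys prior.

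For the $\alpha$-Brownian bridge we have not obtained exactness when $0\leq\alpha<1/2$. The coefficient of $I$ in the log-likelihood ratio of $\alpha$ and $\alpha'$ changes sign at $\alpha+\alpha'=1$, so our monotonicity argument does not extend to that range. Whether there is a matching prior on all of $[0,\infty)$ is open.

The two ends of our interval come from different priors, and we have not shown that they are ordered for every sample path. It would be of interest to have an exact equal-tailed interval from a single prior. Finally, the proofs give neither uniqueness nor an algorithm. The equation $R_\pi\equiv1$, whose left-hand side is concave and increasing in $\pi$, is a natural starting point for both.

\section*{Appendix}

For a prior $\pi$, put
\[ H_t=\gamma m_{>t}-(1-\gamma)m_{\leq t}=m\cdot\big(\gamma-\Pi(\theta\leq t\,|x)\big). \]
We describe a randomized statistic $q$ by the tests $\psi_t(x)=\Pr(q>t\,|x)$, which are non-increasing and right-continuous in $t$. Such a family defines a posterior $\gamma$-quantile if and only if, for almost all $x$ and all $t\in\Theta^\circ$,
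\begin{equation}\label{E:bayes}
\psi_t=1\ \text{ where }H_t>0,\qquad\psi_t=0\ \text{ where }H_t<0.
\end{equation}
By right-continuity, it suffices to have \eqref{E:bayes} for almost all $(t,x)$. In that case
\begin{equation}\label{E:R}
R_\pi(t)=(1-\gamma)\int_{\theta\leq t}P_\theta(q>t)\,\pi(d\theta)+\gamma\int_{\theta>t}P_\theta(q\leq t)\,\pi(d\theta).
\end{equation}
Let $\kappa(t)=P_t(q>t)$ be the coverage probability. Since the model is continuous in total variation, $\kappa$ is right-continuous and
\begin{equation}\label{E:kappa}
\kappa(t-)=P_t(q\geq t)\geq\kappa(t).
\end{equation}

\begin{lemma}\label{L:risk}
Let $q$ be a posterior $\gamma$-quantile for $\pi$.
\begin{enumerate}
\item[(a)] If $\kappa(\theta-)=\kappa(\theta)=\gamma$ on $\Theta^\circ\cap\supp\pi$, then $R_\pi$ is constant on $\Theta^\circ$.
\item[(b)] If $t\in\Theta^\circ$, $\kappa(t)=\gamma$, and $J\ni t$ is an interval of diameter at most $\eta$, then $\pi(J)\leq R_\pi(t)/\eta$.
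\end{enumerate}
\end{lemma}

\begin{proof}
Let $\rho_t=\min((1-\gamma)m_{\leq t},\gamma m_{>t})$. Checking the cases $q>t$ and $q\leq t$ with \eqref{E:bayes}, we find
\[ \rho_t=\int(\one_{\{\theta<q\}}-\gamma)(\one_{\{\theta\leq t\}}-\one_{\{q\leq t\}})f_\theta\,\pi(d\theta). \]
Hence, for $s<t$,
\[ \rho_t-\rho_s=\int_{(s,t]}(\one_{\{\theta<q\}}-\gamma)f_\theta\,\pi(d\theta)+\one_{\{s<q\leq t\}}\,m\cdot\big(\gamma-\Pi(\theta<q\,|x)\big). \]
Both formulas remain true with $\theta\leq q$ in place of $\theta<q$, because the second factor in the first integrand vanishes at $\theta=q$. The definition of a quantile now gives
\[ \int_{(s,t]}(\one_{\{\theta<q\}}-\gamma)f_\theta\,\pi(d\theta)\leq\rho_t-\rho_s\leq\int_{(s,t]}(\one_{\{\theta\leq q\}}-\gamma)f_\theta\,\pi(d\theta). \]
The outer terms are integrable over $x$ and the randomization, and by assumption both integrals are zero. This proves (a).

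For $\theta\in J$ we have $P_\theta(q>t)\geq\gamma-\eta\geq\gamma/2$, and likewise $P_\theta(q\leq t)\geq(1-\gamma)/2$. So (b) follows from \eqref{E:R}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{P:risk}]
We have $\kappa\equiv\gamma$ on $\Theta^\circ$, so Lemma~\ref{L:risk}(a) applies.
\end{proof}

For existence we use a fixed point argument, as do \citet{muller16}. Here the prior responds to the \emph{integrated} coverage error, which is what leads to equality. We need the following consequence of the theorem of \citet{glicksberg52}. A two-person game has an equilibrium if the strategy sets are compact convex subsets of locally convex Hausdorff spaces and each payoff is jointly continuous and affine in that player's own strategy.

\begin{lemma}\label{L:game}
Every model on $\Theta=[a,b]$ has a finite prior $\pi$, with $a,b\in\supp\pi$, and a posterior $\gamma$-quantile such that
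\begin{equation}\label{E:bal}
\kappa(t)\geq\gamma\ \text{ on }\supp\pi\setminus\{b\},\qquad\kappa(t-)\leq\gamma\ \text{ on }\supp\pi\setminus\{a\}.
\end{equation}
It can be scaled so that $R_\pi\equiv1$ on $(a,b)$, and then $\pi(J)\leq1/\eta$ for every interval $J$ of diameter at most $\eta$.
\end{lemma}

\begin{proof}
The first player chooses a probability measure $\pi$ on $[a,b]$; these form a weakly compact convex set. The second chooses a function $\psi_t(x)\in[0,1]$ that is non-increasing in $t\in(a,b)$. These form a weak$^*$ compact convex subset of $L^\infty(dt\otimes\mu)$, and we use right-continuous versions. With
\[ V_\psi(\theta)=\int_a^\theta(\E_t\psi_t-\gamma)\,dt, \]
the first player minimizes $\int V_\psi\,d\pi$ and the second maximizes $\int_a^b\int\psi_tH_t\,d\mu\,dt$.

The maps $\theta\mapsto\one_{\{t<\theta\}}f_t(x)$ and $\theta\mapsto(\gamma-\one_{\{\theta\leq t\}})f_\theta(x)$ are continuous from $[a,b]$ into $L^1(dt\otimes\mu)$. Their integrals against $\pi$ are therefore norm continuous in $\pi$, and both payoffs are jointly continuous. Let $(\pi,\psi)$ be an equilibrium. Since $\one_{\{H_t>0\}}$ is available to the second player, \eqref{E:bayes} holds. The optimality of $\pi$ says that $V_\psi$ attains its minimum at every point of $\supp\pi$.

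To the left of the support we have $\kappa=1$, so $V_\psi$ increases strictly there. To the right of the support we have $\kappa=0$, so $V_\psi$ decreases strictly. Either would contradict minimality, and so $a,b\in\supp\pi$. The right and left derivatives of $V_\psi$ are $\kappa(t)-\gamma$ and $\kappa(t-)-\gamma$, which gives \eqref{E:bal}.

By \eqref{E:kappa} and \eqref{E:bal}, $\kappa(t-)=\kappa(t)=\gamma$ on $(a,b)\cap\supp\pi$. Thus $R_\pi$ is constant by Lemma~\ref{L:risk}(a). The constant is finite, and it is positive because $a,b\in\supp\pi$ and $f_\theta>0$. Scale it to $1$. If $J$ meets $(a,b)\cap\supp\pi$, then Lemma~\ref{L:risk}(b) gives $\pi(J)\leq1/\eta$. Otherwise $\pi(J)\leq\pi(\{a,b\})$. Letting $t\downarrow a$ and $t\uparrow b$ in \eqref{E:R} and using \eqref{E:bal}, we see that each of these two atoms is at most $1/(2\eta)$.
\end{proof}

It remains to deal with the \emph{gaps} of this prior, that is, the components $(c,d)$ of $[a,b]\setminus\supp\pi$. On a gap $H_t=H_c$. Put $A^-=\{H_c>0\}$ and $A^+=\{H_c\geq0\}$. Then $P_t(A^-)\leq\kappa(t)\leq P_t(A^+)$ for $c<t<d$, and \eqref{E:bal} yields
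\begin{equation}\label{E:gap}
P_d(A^-)\leq\gamma\leq P_c(A^+).
\end{equation}

\begin{lemma}\label{L:gap}
If $P_\theta(A^-)$ and $P_\theta(A^+)$ are non-decreasing in $\theta\in[c,d]$ for every gap, then the prior of Lemma~\ref{L:game} is matching.
\end{lemma}

\begin{proof}
By \eqref{E:gap}, $P_t(A^-)\leq\gamma\leq P_t(A^+)$ on $[c,d]$. If $D=A^+\setminus A^-$ is a null set, then $\kappa=\gamma$ on the gap. Otherwise there is a unique $p_t\in[0,1]$ with
\[ (1-p_t)P_t(A^-)+p_tP_t(A^+)=\gamma, \]
and $p_t$ is continuous and non-increasing. On $D$ the posterior $\gamma$-quantiles are exactly the points of $[c,d]$, so the sets $D$ of different gaps are disjoint. On $D$, redraw $q\in[c,d]$ so that $\Pr(q>t\,|x)=p_t$ for $c\leq t<d$. This makes $\kappa=\gamma$ on $[c,d)$ and does not change $\psi_t$ for other $t$. After doing so for every gap, we have $\kappa=\gamma$ on $(a,b)$.
\end{proof}

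Under (S), call a measure \emph{moderate} if it gives mass at most $3/\eta$ to each cell. For $t\in J_j$ and $M\geq2$, let $F_M$ be the union of the cells $J_k$ with $|k-j|\geq M$.

\begin{lemma}\label{L:tail}
There are numbers $\varepsilon_M\to0$, depending only on $K$ and $\eta$, such that the following hold for all moderate $\pi$ and all $t$.
\begin{enumerate}
\item[(a)] $\int\min(f_t,m_{F_M})\,d\mu\leq\varepsilon_M$. In particular, $m<\infty$ almost everywhere.
\item[(b)] If $\pi'\leq\pi$ and $\pi'=\pi$ outside $F_M$, then $R_{\pi'}(t)\leq R_\pi(t)\leq R_{\pi'}(t)+\varepsilon_M$.
\item[(c)] If $R_\pi(t)=1$ and $\varepsilon_M\leq1/2$, then both $\{\theta\leq t\}\setminus F_M$ and $\{\theta>t\}\setminus F_M$ have $\pi$-mass at least $1/2$.
\end{enumerate}
\end{lemma}

\begin{proof}
The minimum of two non-negative numbers is subadditive in each of them. Splitting the mixtures into cells and using (S), we can bound both the integral in (a) and the difference in (b) by
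\[ \varepsilon_M=\frac6\eta\sum_{\substack{k\leq j\leq l\\ l-k\geq M}}Ke^{-(l-k)/K}=\frac{6K}{\eta}\sum_{r\geq M}(r+1)e^{-r/K}. \]
Since $m_{\Theta\setminus F_M}$ is integrable, (a) gives $P_t(m=\infty)\leq\varepsilon_M$ for all $M$. For (c), let $\pi'$ be the restriction of $\pi$ to $\Theta\setminus F_M$, and note that $R_{\pi'}(t)$ is at most the mass of $\pi'$ on either side of $t$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{P:mono}]
(i) In a monotone model, $m_{>t}/f_t$ is non-decreasing and $m_{\leq t}/f_t$ is non-increasing in $x$. So $A^-$ and $A^+$ are increasing sets, and Lemma~\ref{L:gap} settles the case of compact $\Theta$.

In general, let the intervals $\Theta_n\uparrow\Theta$ be finite unions of cells. Let $\pi_n$ be matching on $\Theta_n$, with $R_{\pi_n}\equiv1$ and tests $\psi^n_t$. Each cell has $\pi_n$-mass at most $1/\eta$. Along a subsequence, $\pi_n$ therefore converges vaguely on $\Theta$ to a measure $\pi$. It is moderate, since each cell lies in the relative interior of a union of at most three cells. By Lemma~\ref{L:tail}(c) and (a), $\pi$ is non-zero and is a prior.

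Let $\pi(\{t\})=0$, and let $\chi:\Theta\to[0,1]$ be continuous, compactly supported and equal to $1$ outside $F_M$. Since $\theta\mapsto f_\theta$ is continuous in $L^1(\mu)$,
\[ \int\chi(\theta)(\gamma-\one_{\{\theta\leq t\}})f_\theta\,\pi_n(d\theta)\to\int\chi(\theta)(\gamma-\one_{\{\theta\leq t\}})f_\theta\,\pi(d\theta)\qquad\text{in }L^1(\mu). \]
Letting $M\to\infty$ and using Lemma~\ref{L:tail}(a), we get $H^n_t\to H_t$ in $P_t$-probability, where $H^n_t$ is formed from $\pi_n$.

Let $\psi$ be a weak$^*$ cluster point of $(\psi^n)$. For a compact interval $J\subset\Theta^\circ$ and large $n$,
\[ \int_J\E_t\big[(1-\psi^n_t)\one_{\{H_t>0\}}\big]dt\leq\int_JP_t(H^n_t\leq0<H_t)\,dt\to0. \]
Hence $\psi_t=1$ almost everywhere on $\{H_t>0\}$. In the same way, $\psi_t=0$ almost everywhere on $\{H_t<0\}$. So $\psi$ defines a posterior $\gamma$-quantile for $\pi$. The identity $\int_J\E_t\psi^n_t\,dt=\gamma|J|$ also passes to the limit. Thus $\kappa=\gamma$ almost everywhere, and by right-continuity everywhere, on $\Theta^\circ$.

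(ii) The sample is a monotone model for the coordinatewise order, because a family with monotone likelihood ratio is stochastically increasing. We verify (S).

Let $\delta=\eta/(2n)$. Starting from an interior point, move repeatedly to the right to the first parameter at which the law of one observation has changed by $\delta$ in total variation. If there is none, stop at the endpoint, which by assumption then belongs to $\Theta$. Do the same to the left. By continuity the resulting points $\theta_k$ do not accumulate in $\Theta$. The cells therefore cover $\Theta$, and their diameter for the whole sample is at most $2n\delta=\eta$.

Suppose that $\|P_{\theta_{k+1}}-P_{\theta_k}\|=\delta$, which holds except possibly for the end cells. A randomized threshold test based on one observation, with power $p$ at $\theta_k$, is most powerful against $\theta_{k+1}$. If $\beta(p)$ is its power there, then $\beta(p)-p$ is concave, vanishes at $0$ and $1$, and has maximum $\delta$. Hence
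\[ \beta(p)\geq p+\delta\min(p,1-p). \]
It follows that the threshold test with power $1/2$ at $\theta_j$ has power at most $(1+\delta)^{-r}$ for $\theta\leq\theta_{j-r}$, and at least $1-(1-\delta)^r$ for $\theta\geq\theta_{j+r}$, as long as the $r$ steps are full ones. The integral in (S) is at most the sum of the two error probabilities of any test. Taking $j$ midway between $k$ and $l$ gives (S).
\end{proof}

We turn to the asymptotic arguments, in which integrated likelihood ratios are treated in the manner of \citet{ibragimov81}. Consider a sequence of models $(P^n_h)$ on closed intervals $\Theta_n\ni0$, and write $\Lambda_n(h)=f^n_h/f^n_0$. We assume the following.
\begin{itemize}
\item[(L1)] For some constant $C$ and all $n,h,h'$,
\[ \|P^n_h-P^n_{h'}\|\leq C|h-h'|,\qquad\int\min(f^n_h,f^n_{h'})\,d\mu_n\leq Ce^{-|h-h'|/C}. \]
\item[(L2)] There are statistics $\Delta_n$ such that, under $P^n_0$, $\Delta_n\to_dN(0,1)$ and $\ln\Lambda_n(h_n)=h_n\Delta_n-h_n^2/2+o_P(1)$ for all bounded sequences $h_n\in\Theta_n$.
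\end{itemize}
Condition (L1) implies (S) with $K$ independent of $n$. To see this, cut $\Theta_n$ at the multiples of $\eta/C$. Given mixing measures on two cells at Euclidean distance $r$, round each to $N$ equally spaced points. The integral in (S) is then at most $2\eta/N+N^2Ce^{-r/C}$, and we take $N=\lceil e^{r/(3C)}\rceil$.

\begin{lemma}\label{L:local}
Assume \textup{(L1)} and \textup{(L2)}, and put $G_\nu(y)=\int e^{hy-h^2/2}\,\nu(dh)$.
\begin{enumerate}
\item[(a)] If moderate measures $\nu_n$ on $\Theta_n$ converge vaguely on $\R$ to $\nu$, then $\int\Lambda_n\,d\nu_n-G_\nu(\Delta_n)\to0$ in $P^n_0$-probability.
\item[(b)] Suppose that $\Theta_n$ eventually contains every bounded interval, and that $\pi_n$ is matching with $R_{\pi_n}\equiv1$ and quantile $q_n$. Then $\pi_n\to dh/\phi(z)$ vaguely, and $q_n\to_dN(z,1)$ under $P^n_0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The $\nu$-mass of unit intervals is bounded and $\Delta_n$ is tight. Together with Lemma~\ref{L:tail}(a), this lets us multiply the measures by a continuous cut-off function. So assume that they converge weakly on a fixed compact interval. By (L1), rounding $h$ to a grid of mesh $\delta$ in $\Theta_n$ changes $\int\Lambda_n\,d\nu_n$ by $O(\delta)$ in $L^1(P^n_0)$, uniformly in $n$. It also changes $G_{\nu_n}$ by $O(\delta)$ on compact sets. The rounded integral has a bounded number of terms, to each of which (L2) applies. Since $G_{\nu_n}\to G_\nu$ locally uniformly, (a) follows.

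(b) By Lemma~\ref{L:risk}(b) the $\pi_n$ are moderate. Let $\nu$ be the vague limit along a subsequence, and let $\nu(\{t\})=0$. By (a), $H^n_t/f^n_0-g_t(\Delta_n)\to0$ in probability, where
\[ g_t(y)=\int(\gamma-\one_{\{h\leq t\}})e^{hy-h^2/2}\,\nu(dh). \]
By Lemma~\ref{L:tail}(c), $\nu$ has mass on both sides of $t$. So $e^{-ty}g_t(y)$ increases strictly from $-\infty$ to $\infty$, and $g_t$ has a unique zero $y_t$. From \eqref{E:bayes} we get $\psi^n_t-\one_{\{\Delta_n>y_t\}}\to0$ in probability. Contiguity and Le Cam's third lemma give $P^n_h(q_n>t)\to\Phi(h-y_t)$. The choice $h=t$ shows that $y_t=t-z$, and the choice $h=0$ then gives the limit law of $q_n$.

The equation $g_t(t-z)=0$ says that
\begin{equation}\label{E:conv}
\int k(h-t)\,\nu(dh)=0\quad\text{for almost all }t,\qquad k(u)=(\gamma-\one_{\{u\leq0\}})\phi(u+z).
\end{equation}
A related convolution equation for posterior medians was solved by Fourier methods by \citet{barnes24}. We have $\int k=0$, and we claim that the Fourier transform $\hat k$ has no other real zero. Suppose that $\hat k(\omega)=0$ with $\omega\neq0$, and let $w(u)=1-\cos\omega u$. Then $\int kw=\int kw'=0$. Now $w$ vanishes at the jump of $k$, and $k'(u)=-(u+z)k(u)$ elsewhere. Integration by parts gives
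\[ 0=\int kw'=\int(u+z)k(u)w(u)\,du=\int uk(u)w(u)\,du. \]
This is impossible, since $uk(u)>0$ for $u\neq0$.

If a bounded function is annihilated by convolution with an integrable function, then its Fourier transform is supported in the zero set of the transform of the latter \citep[Theorem 9.3]{rudin91}. By \eqref{E:conv} this applies to the convolution of $\nu$ with any smooth compactly supported function. That convolution is therefore a bounded polynomial, hence a constant. So $\nu=\lambda\,dh$ for some $\lambda$.

To find $\lambda$, let $\chi$ be a continuous cut-off function. By (a), the integrals of $\chi\Lambda_n$ against $\pi_n$ over $\{h\leq0\}$ and $\{h>0\}$ converge jointly in law. They are non-negative and their means converge to the means of the limits, so they are uniformly integrable. Thus $R_{\chi\pi_n}(0)$ converges to $R_{\chi\nu}(0)$, computed in the model $N(h,1)$. Letting $\chi\uparrow1$ and using Lemma~\ref{L:tail}(b), we obtain
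\[ 1=\lambda\int\min\big((1-\gamma)\Phi(-y),\gamma\Phi(y)\big)\,dy=\lambda\phi(z). \]
The limits do not depend on the subsequence, which proves (b).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{P:reg}]
Let $\theta_n\in[a,b]$ be arbitrary, and use the parameter $h=\sqrt{n\,i(\theta_n)}\,(\theta-\theta_n)$. By regularity and compactness, $\|\sqrt{f_\theta}-\sqrt{f_{\theta'}}\|_2$ lies between two positive multiples of $|\theta-\theta'|$ on $[a,b]$. Hellinger affinities multiply over observations, so (L1) holds. Condition (L2), with $\Delta_n$ the standardized score at $\theta_n$, is the uniform local asymptotic normality of regular models on compact sets \citep[Proposition 2.1.2]{bickel93}.

(i) Let $\pi_n$ be the prior of Lemma~\ref{L:game}, with $R_{\pi_n}\equiv1$. By Lemma~\ref{L:gap} it suffices to show that, for large $n$, the probabilities of $A^-$ and $A^+$ have positive derivatives throughout every gap. Suppose that this fails, for infinitely many $n$, at a point $\theta_n$ of a gap. In the parameter $h$, this gap is an interval $(c_n,d_n)\ni0$, and one of its two sets, say $A_n$, satisfies
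\begin{equation}\label{E:slope}
\frac{d}{dh}P^n_h(A_n)\Big|_{h=0}=\E^n_0[\Delta_n\one_{A_n}]\leq0.
\end{equation}

Along a subsequence, the restrictions of $\pi_n$ to $\{h\leq0\}$ and $\{h>0\}$ converge vaguely to measures $\nu^-$ on $(-\infty,0]$ and $\nu^+$ on $[0,\infty)$. Lemma~\ref{L:tail}(c) at $t=0$ shows that $c_n$ and $d_n$ are bounded. For large $n$, at least one of the points $t=\pm1$ is interior to the parameter interval. The same lemma at that point shows that $\nu^-+\nu^+$ has mass outside $\{0\}$. Therefore
\[ g=\gamma G_{\nu^+}-(1-\gamma)G_{\nu^-} \]
is continuous and strictly increasing. By Lemma~\ref{L:local}(a), $H^n_0/f^n_0-g(\Delta_n)\to0$ in probability. Hence there is a $y\in[-\infty,\infty]$ such that $\one_{A^\pm}-\one_{\{\Delta_n>y\}}\to0$ in $P^n_0$-probability, for both signs.

If $y=-\infty$, contiguity gives $P^n_{d_n}(A^-)\to1$. If $y=\infty$, it gives $P^n_{c_n}(A^+)\to0$. Both contradict \eqref{E:gap}, so $y$ is finite. Since $\E^n_0\Delta_n^2=1$, we conclude that $\E^n_0[\Delta_n\one_{A_n}]\to\phi(y)>0$. This contradicts \eqref{E:slope}.

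(ii) The constant $R_{\pi_n}$ is finite, and it is positive by Lemma~\ref{L:risk}(b). Rescale $\pi_n$ so that it equals $1$. Lemma~\ref{L:local}(b) with $\theta_n=\theta$ gives the limit law. Applied to arbitrary sequences $\theta_n$, it shows that
\[ \pi_n\big((\theta,\theta+(n\,i(\theta))^{-1/2}]\big)\to1/\phi(z) \]
uniformly on compact subsets of $(a,b)$. An interval $[c,d]\subset(a,b)$ is tiled by $(1+o(1))\sqrt n\int_c^d\sqrt{i(\theta)}\,d\theta$ intervals of this form. By Lemma~\ref{L:risk}(b), the mass within distance $\delta$ of $a$ or $b$ is $O(1+\delta\sqrt n)$. Hence $\phi(z)n^{-1/2}\pi_n$ converges weakly to $\sqrt{i(\theta)}\,d\theta$ on $[a,b]$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{P:bridge}]
Matching is unaffected by increasing reparametrizations. We work with $\theta\geq0$ and the sufficient statistic $(Z,I)\in(0,\infty)^2$, and let $\mu$ be its law at $\theta=0$.

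\emph{Existence.} For $0\leq\theta<\theta'$, the ratio $f_{\theta'}/f_\theta$ given by \eqref{E:lik} is strictly decreasing in both $Z$ and $I$. The process $U=Y^2$ solves
\[ dU_s=(1-2\theta U_s)\,ds+2\sqrt{U_s}\,d\tilde B_s,\qquad U_0=0, \]
for a Brownian motion $\tilde B$. By the comparison theorem for equations with Lipschitz drift and $\frac12$-H\"older diffusion coefficient \citep[Proposition 5.2.18]{karatzas91}, solutions driven by the same $\tilde B$ decrease pathwise in $\theta$. So $(Z,I)$ is stochastically decreasing in $\theta$ on all of $\R$. The model on $[0,\infty)$ is thus monotone for the reversed coordinatewise order.

Next we check (L1) in the parameter $\sigma=\sqrt{2\theta}$. Let $\theta>\theta'\geq0$. Since $\E_\theta Y_s^2\leq1/(2\theta)$, the Kullback--Leibler divergence satisfies
\[ \E_\theta\ln(f_\theta/f_{\theta'})=\tfrac12(\theta-\theta')^2\,\E_\theta I\leq\frac{(\theta-\theta')^2}{4\theta}\leq\tfrac12(\sigma-\sigma')^2. \]
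Pinsker's inequality gives $\|P_\theta-P_{\theta'}\|\leq|\sigma-\sigma'|/2$. Now put $u=\sqrt{(\theta^2+\theta'^2)/2}$ and $v=(\theta+\theta')/2$. Then $\sqrt{f_\theta f_{\theta'}}=f_u\,e^{(u-v)(Z-1)/2}$, and
\[ u\geq u-v=\frac{(\theta-\theta')^2}{4(u+v)}\geq\frac{(\sigma-\sigma')^2}{16}. \]
Under $P_u$, $Z$ is the square of a centred normal variable with variance at most $1/(2u)$. Hence
\[ \int\min(f_\theta,f_{\theta'})\,d\mu\leq\int\sqrt{f_\theta f_{\theta'}}\,d\mu\leq\sqrt2\,e^{-(\sigma-\sigma')^2/32}. \]
So (L1) and (S) hold, and Proposition~\ref{P:mono}(i) provides a matching prior.

(i) and (ii). Let $\pi$ be any matching prior. We have $R_\pi(t)\leq\pi([0,t])<\infty$. By Lemma~\ref{L:risk} we may scale $\pi$ so that $R_\pi\equiv1$, and it is then moderate. In particular $\pi([0,\theta])=O(1+\sqrt\theta)$, so $m$ and $H_t$ are finite and continuous on $(0,\infty)^2$. Lemma~\ref{L:tail}(c), applied at arbitrarily large points, shows that $\pi((t,\infty))=\infty$ for all $t$. By right-continuity, $\kappa(0)=\gamma$.

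Fix $t\geq0$. The function $H_t/f_t$ is strictly decreasing in $Z$ and $I$. At $\theta=0$ the conditional law of $I$ given $Y_1$ has no atoms. Indeed, given $Y_1$ and all but the first of the Karhunen--Lo\`eve coefficients of the bridge $Y_s-sY_1$, $I$ is a non-constant quadratic polynomial in a normal variable. So $\{H_t=0\}$ is a null set, and
\[ \beta_t(\theta):=P_\theta(q>t)=P_\theta(H_t>0) \]
is non-decreasing in $\theta\in\R$. By \eqref{E:lik}, $\beta_t$ extends holomorphically from $(0,\infty)$ to $|\arg\theta|<\pi/4$. If it were constant on $(0,\infty)$, it would equal $\kappa(t)=\gamma$ there, and \eqref{E:R} would give $R_\pi(t)=\infty$. So $\beta_t$ is strictly increasing on $[0,\infty)$. This gives the size and the power in (ii).

The Bayes risk of an arbitrary test $\psi$ based on the path is $R_\pi(t)+\E_0\big[|H_t|\,|\psi-\one_{\{H_t>0\}}|\big]$. Thus $\one_{\{q>t\}}$ is the almost surely unique Bayes test, its Bayes risk is finite, and it is admissible.

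On an open interval of $\pi$-measure zero, $H_t$ would not depend on $t$, and $\kappa(t)=\beta_t(t)$ would be strictly increasing. So $\pi$ has full support, and the posterior quantile is unique. If $\pi(\{0\})=0$, then $q>0$ almost surely, contradicting $\kappa(0)=\gamma$. Finally, suppose that $\pi(\{t\})>0$ for some $t>0$. The continuous function $H_t/f_t$ takes both signs, so the open set $\{-\pi(\{t\})<H_t/f_t<0\}$ is non-empty, and $q=t$ on it. This set has positive probability, because Wiener measure has full support and $(Z,I)$ is a continuous function of the path whose range contains $(0,\infty)^2$. This contradicts \eqref{E:kappa}, as $\kappa$ is constant.

\emph{Behaviour at infinity.} Let $\sigma_n\to\infty$, $\theta_n=\sigma_n^2/2$ and $h=\sigma-\sigma_n$. Under $\theta_n$,
\[ \ln\Lambda_n(h)=-\Big(\sigma_nh+\frac{h^2}{2}\Big)\int_0^1Y\,dB-\frac12\Big(\sigma_nh+\frac{h^2}{2}\Big)^2I. \]
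By It\^o's formula, $\sigma_n^2I=1-Z+2\int_0^1Y\,dB$, which tends to $1$ in probability because $\E Y_s^2\leq\sigma_n^{-2}$. The martingale central limit theorem gives (L2) with $\Delta_n=-\sigma_n\int_0^1Y\,dB$. Let $\tilde\pi$ be a matching prior expressed in $\sigma$, with any scaling, and let $R$ be its constant Bayes risk. Lemma~\ref{L:local}(b) shows that, as $\sigma\to\infty$,
\begin{equation}\label{E:infty}
\tilde\pi\big((\sigma,\sigma+1]\big)\to\frac{R}{\phi(z)},\qquad\sqrt{2q}-\sigma\to_dN(z,1)\quad\text{under }\theta=\sigma^2/2.
\end{equation}

(iii) Suppose that $\pi$ is matching at every level, and let $Q=\Pi(\{0\}\,|x)$. Then $P_0(Q<\gamma)=\kappa(0)=\gamma$ for all $\gamma$, so $Q$ is uniformly distributed under $P_0$. Letting $t\downarrow0$ in the definition of $R_\pi(t)$, we find that the Bayes risk at level $\gamma$ is
\[ R=\pi(\{0\})\,\E_0\min\Big(1-\gamma,\ \gamma\,\frac{1-Q}{Q}\Big)=-\pi(\{0\})\,\gamma\ln\gamma. \]
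By \eqref{E:infty}, $\gamma\ln\gamma/\phi(\Phi^{-1}(\gamma))$ would then be independent of $\gamma$. But the denominator is the same at $\gamma=1/4$ and $\gamma=3/4$, and the numerator is not.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{P:limit}]
The value $\alpha>1/2$ corresponds to $\sigma=\sqrt{(2\alpha-1)L}$, which tends to infinity as $T\to1$. The first part of \eqref{E:infty} gives $\tilde\pi([0,\sigma])/\sigma\to R/\phi(z)$, and hence the first claim. The second part reads
\[ \sqrt L\,\big(\sqrt{2q_\gamma-1}-\sqrt{2\alpha-1}\big)\to_dN(z,1), \]
and the delta method gives the second claim.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Andrews(1993)]{andrews93} Andrews, D.W.K. (1993). Exactly median-unbiased estimation of first order autoregressive/unit root models. \emph{Econometrica} 61, 139--165.

\bibitem[Barczy and Pap(2010)]{barczy10} Barczy, M., Pap, G. (2010). $\alpha$-Wiener bridges: singularity of induced measures and sample path properties. \emph{Stoch. Anal. Appl.} 28, 447--466.

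\bibitem[Barczy and Pap(2011)]{barczy11} Barczy, M., Pap, G. (2011). Explicit formulas for Laplace transforms of certain functionals of some time inhomogeneous diffusions. \emph{J. Math. Anal. Appl.} 380, 405--424.

\bibitem[Barnes et~al.(2024)]{barnes24} Barnes, L.P., Dytso, A., Liu, J., Poor, H.V. (2024). $L^1$ estimation: on the optimality of linear estimators. \emph{IEEE Trans. Inform. Theory} 70.

\bibitem[Bickel et~al.(1993)]{bickel93} Bickel, P.J., Klaassen, C.A.J., Ritov, Y., Wellner, J.A. (1993). \emph{Efficient and Adaptive Estimation for Semiparametric Models}. Johns Hopkins University Press.

\bibitem[Brennan and Schwartz(1990)]{brennan90} Brennan, M.J., Schwartz, E.S. (1990). Arbitrage in stock index futures. \emph{J. Business} 63, S7--S31.

\bibitem[Datta and Mukerjee(2004)]{datta04} Datta, G.S., Mukerjee, R. (2004). \emph{Probability Matching Priors: Higher Order Asymptotics}. Springer.

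\bibitem[Duanmu et~al.(2023)]{duanmu23} Duanmu, H., Roy, D.M., Smith, A. (2023). Existence of matching priors on compact spaces. \emph{Biometrika} 110. arXiv:2011.03655.

\bibitem[Fraser(2011)]{fraser11} Fraser, D.A.S. (2011). Is Bayes posterior just quick and dirty confidence? \emph{Statist. Sci.} 26, 299--316.

\bibitem[Glicksberg(1952)]{glicksberg52} Glicksberg, I.L. (1952). A further generalization of the Kakutani fixed point theorem, with application to Nash equilibrium points. \emph{Proc. Amer. Math. Soc.} 3, 170--174.

\bibitem[G\"orgens(2014)]{gorgens14} G\"orgens, M. (2014). Inference in $\alpha$-Brownian bridge based on Karhunen--Lo\`eve expansions. arXiv:1401.2326.

\bibitem[G\"orgens and Thulin(2014)]{gt14} G\"orgens, M., Thulin, M. (2014). Bias-correction of the maximum likelihood estimator for the $\alpha$-Brownian bridge. arXiv:1404.4452.

\bibitem[Ibragimov and Has'minskii(1981)]{ibragimov81} Ibragimov, I.A., Has'minskii, R.Z. (1981). \emph{Statistical Estimation: Asymptotic Theory}. Springer.

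\bibitem[Karatzas and Shreve(1991)]{karatzas91} Karatzas, I., Shreve, S.E. (1991). \emph{Brownian Motion and Stochastic Calculus}, 2nd ed. Springer.

\bibitem[Karlin(1957)]{karlin57} Karlin, S. (1957). P\'olya type distributions, III: admissibility for multi-action problems. \emph{Ann. Math. Statist.} 28, 839--860.

\bibitem[Lindley(1958)]{lindley58} Lindley, D.V. (1958). Fiducial distributions and Bayes' theorem. \emph{J. Roy. Statist. Soc. Ser. B} 20, 102--107.

\bibitem[M\"uller and Norets(2016)]{muller16} M\"uller, U.K., Norets, A. (2016). Coverage inducing priors in nonstandard inference problems. \emph{J. Amer. Statist. Assoc.} 111, 1233--1241.

\bibitem[Phillips(1991)]{phillips91} Phillips, P.C.B. (1991). To criticize the critics: an objective Bayesian analysis of stochastic trends. \emph{J. Appl. Econometrics} 6, 333--364.

\bibitem[Rudin(1991)]{rudin91} Rudin, W. (1991). \emph{Functional Analysis}, 2nd ed. McGraw-Hill.

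\bibitem[Sims and Uhlig(1991)]{sims91} Sims, C.A., Uhlig, H. (1991). Understanding unit rooters: a helicopter tour. \emph{Econometrica} 59, 1591--1599.

\bibitem[Stock(1991)]{stock91} Stock, J.H. (1991). Confidence intervals for the largest autoregressive root in U.S. macroeconomic time series. \emph{J. Monetary Econ.} 28, 435--459.

\bibitem[Welch and Peers(1963)]{welch63} Welch, B.L., Peers, H.W. (1963). On formulae for confidence points based on integrals of weighted likelihoods. \emph{J. Roy. Statist. Soc. Ser. B} 25, 318--329.

\end{thebibliography}

\end{document}
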